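# Limits of Forward-Forward Regression with a Scalar Label, with Applications to LightTune

Claude

*Autonomous unpublished manuscript*

**Abstract.** LightTune predicts a real quantity by appending each of $C$ candidate labels to the input of a ReLU network and returning the first label of highest goodness. We ask how accurate and how cheap this predictor can be. Suppose that a $C^2$ target is strongly convex, or strongly concave, in two directions on a ball where the feature density is bounded below. At fixed depth $L\ge2$ and width $M$, every choice of weights and labels then has mean error $\Omega(M^{-(2L-3)}+1/C)$. This order is attained for quadratic targets, on which the same layers with a linear readout reach $O(M^{-2L})$. On these targets, the goodness readout therefore costs exactly one and a half layers. For uniformly spaced labels, we also compute the exact prediction in at most $\min\{C,(M+1)^{L-2}\}$ passes over the weights, using memory linear in the width. One pass suffices for LightTune's two-layer model, whatever $C$ is. At three layers, we prove that the pass count is optimal in the worst case, up to a constant, among deterministic algorithms with that memory.

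## I. Introduction

Learning on a modem must fit within small budgets of memory and arithmetic. Ali and Penna [1] address this with LightTune, which fine-tunes a block error rate (BLER) predictor by the forward-forward (FF) algorithm [2]. FF is a classification method, so they quantize the BLER into $C$ values, feed each value to the network as one extra scalar input, and keep the best-scoring one.

Their Remark 3 notes that $C$ trades accuracy against latency, and their complexity analysis charges $C$ forward passes per prediction. This suggests an error of order $1/C$ at a cost of $C$ passes.

In this paper, we show that both quantities saturate. As a function of the label, the goodness is convex wherever no neuron *before the last layer* switches on or off. A prediction must therefore lie next to such a switch or at an end of the label range. This leaves few labels to examine, and it restricts the functions that the predictor can represent.

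**Contributions.** All results concern the architecture and tie-breaking rule of [1]. None uses a complexity-theoretic hypothesis.

1) We prove a mean-error floor of $\Omega(M^{-(2L-3)}+1/C)$ for targets that curve the same way in two directions (Assumption 1). It holds for all weights, all finite label sets and any width of the last layer. No loss, optimizer or update trigger can remove it (Theorem 2).

2) We construct networks that attain this order for every quadratic target (Theorem 3). We also show that the floor can fail for targets curved in only one direction.

3) For uniformly spaced labels, we give an exact inference algorithm that uses one pass at depth two and at most $\min\{C,M+1\}$ passes at depth three (Theorem 1). We prove a matching deterministic lower bound at depth three under linear memory (Theorem 4).

**Organization.** Section II fixes the model and reviews earlier work. Section III gives the inference algorithm. Sections IV and V establish the limits on accuracy and latency. Section VI applies them to LightTune, and Section VII concludes. The proofs are in the appendices.

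## II. Background and Related Work

### A. FF Regression with a Scalar Label

Write $(u)_+=\max\{u,0\}$. Let $x\in\mathbb R^d$ be the features and $\mathcal Y\subset[0,1]$ a set of $C\ge2$ labels. The *uniform grid* is $\{0,\Delta,\dots,1\}$, where $\Delta=1/(C-1)$.

- **Network.** There are $L\ge2$ layers of widths $M_1,\dots,M_L$, and $M_0=d+1$. They compute
$$h_0=(x,y),\qquad h_l=(W_lh_{l-1}+b_l)_+ .$$
The *gate* of a neuron is the indicator that its pre-activation is positive. The weights and biases together are denoted by $\theta$.
- **Prediction.** The goodness is $G_\theta(x,y)=\|h_L\|_2^2$. The prediction $\hat y(x)$ is its smallest maximizer in $\mathcal Y$, as in [1, Algorithm 2] with the labels in increasing order.
- **Cost.** A *pass* reads the parameters once, from layer $1$ to layer $L$, row by row. An ordinary forward pass takes $Q=\sum_lM_lM_{l-1}$ multiply-accumulates, and the inference procedure of [1] takes $CQ$.

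### B. Related Work

1) **FF Regression and Inference.** Padmani and Joshi [3] and Liu et al. [4] develop other FF regression methods. Single-pass classification has been obtained by changing the readout, using a softmax head [2] or class prototypes [5]. We keep the predictor of [1] unchanged.

2) **Approximation by ReLU Networks.** With $L$ hidden layers of width $M$ and a linear output, the error on a nonlinear smooth function is $\Omega(M^{-2L})$ [6], [7]. The proofs count linear pieces along a line. Our construction uses the sawtooth approximation of the square due to Yarotsky [6], which builds on Telgarsky [8]. Our lower bound uses layer-by-layer counting of gate patterns, as in [9].

3) **Implicit Predictors.** Florence et al. [10] prove universal approximation theorems for predictors that optimize a network over its label input. Such predictors can be discontinuous, so the bounds for linear outputs do not apply to them.

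4) **Networks Restricted to a Line.** Sotoudeh and Thakur [11] enumerate the linear pieces of a network along a segment, and our algorithm uses this idea in its first $L-2$ layers. Froese et al. [12] prove hardness of optimizing one-input networks as the depth grows. Our pass bound is unconditional and holds at depth three. It uses the standard reduction from communication to streaming [13].

**Our Work.** We know of no earlier matching approximation bounds for a goodness-maximizing predictor. The main new step is to count gate patterns on the *graph of the target* over a plane of features. Counting along lines cannot give the exponent $2L-3$ (Remark 2).

## III. Proposed Inference Algorithm: LabelSweep

### A. Convexity Between Switches

The algorithm and the accuracy floor both rest on the following fact.

**Lemma 1 (No Interior Winner).** *Fix $x$ and labels $y'<y<y''$. If the gates of layers $1,\dots,L-1$ are the same at all three labels, then $\hat y(x)\ne y$.*

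### B. Sweeping the Labels

On the uniform grid, write $y=c\Delta$ with $c$ an integer. LabelSweep propagates an affine function $\alpha+c\beta$ in place of an activation vector.

**Algorithm 1: LabelSweep.** Set $\mathrm{lo}=0$. While $\mathrm{lo}\le C-1$, make the following pass.

1. Set $\mathrm{hi}=C-1$, $\alpha=(x,0)$ and $\beta=(0,\dots,0,\Delta)$.
2. For $l=1,\dots,L-2$:
   - Replace $(\alpha,\beta)$ by $(W_l\alpha+b_l,W_l\beta)$.
   - Lower $\mathrm{hi}$, if necessary, to the last index up to which every gate $\mathbb 1\{\alpha_j+c\beta_j>0\}$ keeps its value at $c=\mathrm{lo}$.
   - Set $\alpha_j=\beta_j=0$ for the closed gates.
3. Replace $(\alpha,\beta)$ by $(W_{L-1}\alpha+b_{L-1},W_{L-1}\beta)$. Sort the indices at which the gates of this layer switch. They cut $\{\mathrm{lo},\dots,\mathrm{hi}\}$ into blocks. Make the first and last index of each block a *candidate*, with score zero.
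4. For each row $(w,b)$ of layer $L$:
   - Form the products $w_j\alpha_j$ and $w_j\beta_j$.
   - Visit the blocks in order, maintaining $A=b+\sum_{j\text{ open}}w_j\alpha_j$ and $B=\sum_{j\text{ open}}w_j\beta_j$.
   - At each candidate $c$, add $(A+cB)_+^2$ to its score.
5. Scan the candidates in increasing order, replacing the best label so far only on a strictly larger score. Set $\mathrm{lo}=\mathrm{hi}+1$.

**Theorem 1 (Exact Inference).** *On the uniform grid, in exact arithmetic, LabelSweep returns $\hat y(x)$ after at most*
$$\min\Big\{C,\ \prod_{l=1}^{L-2}(M_l+1)\Big\}$$
*passes, storing $O(\max_{0\le l\le L}M_l)$ numbers. Each pass uses at most $2Q+2M_L\min\{C,2M_{L-1}+2\}\le10Q$ multiplications, $O(Q)$ other elementary operations, and one sort of at most $M_{L-1}$ indices.*

## IV. Accuracy Limit of Scalar-Label Regression

The switching points in Lemma 1 move affinely with the features, and an affine function can stay close to a curved target only on a small set. The question is how many such functions a network can place near the target.

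### A. Definitions and Assumptions

The target is a function $f$ with values in $[0,1]$, and the error is $e=|\hat y(x)-f(x)|$. There is no label noise.

**Definition 1 (Resolution).** The resolution of the architecture is
$$R=\sum_{l=1}^{L-1}M_l\prod_{k=1}^{l-1}(M_k^2+1).$$

It depends on neither $M_L$ nor $C$. For $L=2$ it equals $M_1$. If $L$ is fixed and $M_1,\dots,M_{L-1}\le M$, then $R=O(M^{2L-3})$.

**Assumption 1 (Two Curved Directions).** The features are uniform on a closed ball $\mathcal B\subset\mathbb R^d$ of radius $r$, on which $f$ is $C^2$. There are a two-dimensional subspace $E$, a sign $\varsigma\in\{\pm1\}$ and $\lambda>0$ such that
$$\varsigma\,v^\top\nabla^2f(x)\,v\ge\lambda\|v\|_2^2\qquad(x\in\mathcal B,\ v\in E).$$
We write $\kappa=2d/(\lambda r^2)$.

**Remark 1 (The Assumption Is Local).** Suppose that the Hessian of a $C^2$ target has two nonzero eigenvalues of the same sign at some point. This is automatic if its rank there is at least three. The curvature condition then holds on a small ball around that point. If the feature density is bounded below on this ball, the feature law dominates $w$ times the uniform law for some $w>0$. The lower bounds on $\Pr(e\ge\delta)$ and $\mathbb E[e]$ below then hold with an extra factor $w$.

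### B. Preliminary Lemmas

In the next three lemmas, $q:\mathbb R^2\to\mathbb R$ is a function such that $q$ or $-q$ is $\lambda$-strongly convex.

**Lemma 2 (Thin Contact).** *For every affine $a$ and $\eta\ge0$, the set $\{|q-a|\le\eta\}$ has area at most $4\pi\eta/\lambda$.*

**Lemma 3 (Sign Patterns on a Graph).** *Let $p_1,\dots,p_m$ be nonconstant affine functions on $\mathbb R^3$. At most $m^2+1$ vectors in $\{\pm1\}^m$ occur as $(\operatorname{sgn}p_j(x,q(x)))_{j\le m}$.*

**Lemma 4 (Few Relevant Switches).** *For every network with two features, there is a family $\mathcal A$ of at most $R$ affine functions on $\mathbb R^2$ such that the following holds for almost every $x$ and every $\eta>0$. If $|q(x)-a(x)|>\eta$ for all $a\in\mathcal A$, then the gates of layers $1,\dots,L-1$ at $(x,y)$ are constant over $|y-q(x)|\le\eta$.*

### C. Accuracy Theorems

The lower bound has three steps. 1) **Localization:** by Lemma 1, an accurate prediction needs either a switch near the graph of $f$ or a gap in the label set. 2) **Counting:** by Lemma 4, only $R$ affine functions can supply the nearest switch. 3) **Measure:** by Lemma 2, each of them is useful on a small set of features.

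**Theorem 2 (Accuracy Floor).** *Let Assumption 1 hold. For $g>0$, let $C_g$ count the labels that lack, on at least one side, another label within distance $g$. For all $\theta$, all finite $\mathcal Y\subset[0,1]$ and all $\delta,g>0$,*
$$\Pr(e<\delta)\le\kappa\,[R(\delta+g)+C_g\delta].\tag{1}$$
*Moreover,*
$$\Pr(e<\delta)\le\kappa\min\{C\delta,\ 6\sqrt{R\delta}\},\tag{2}$$
$$\mathbb E[e]\ge\max\Big\{\frac1{2\kappa C},\ \frac1{108\kappa^2R}\Big\}.\tag{3}$$

**Theorem 3 (Matching Construction).** *Let $f$ be a quadratic polynomial with values in $[0,1]$ on a ball $\mathcal B$. For every $L\ge2$, every $M$ and every uniform grid, some network of depth $L$ and widths at most $M$ satisfies*
$$\sup_{x\in\mathcal B}|\hat y(x)-f(x)|=O\big(M^{-(2L-3)}+1/C\big).$$
*With input $x$ alone and a linear readout after the $L$ layers, error $O(M^{-2L})$ is attainable. The constants depend only on $f$, $\mathcal B$ and $L$.*

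**Corollary 1 (Exact Order).** *Fix $L\ge2$ and a quadratic target satisfying Assumption 1. The least mean error over all networks of width $M$ and all sets of $C$ labels is $\Theta(M^{-(2L-3)}+1/C)$.*

Each layer adds two to the exponent, and the goodness readout takes away three. Labels beyond $C\asymp M^{2L-3}$ gain at most a constant factor.

**Remark 2 (What Causes the Floor).** Appendix B gives two further constructions, each with error $O(M^{-(2L-2)}+1/C)$.

- The first is for $f(x)=x_1^2$ on the unit ball. Thus one curved direction does not suffice for Theorem 2.
- The second is for every quadratic target, with a predictor that *minimizes* $\|h_L\|_2^2$. This sign convention already appears in [2]. For fine grids, it improves the order in Corollary 1 by at least a factor $M$.

## V. Latency Limit of Scalar-Label Regression

We now allow any inference algorithm that makes at most $P$ passes and carries at most $S$ bits from one layer to the next, and from one pass to the next. Its computation is unrestricted, and it need only locate $\hat y$ approximately.

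**Theorem 4 (Passes Versus Memory).** *Let $L\ge3$, $M\ge5$ and $0<\delta<1/2$. Use the uniform grid, and let $b$ be an integer with $2^b\ge C$. Put*
$$m=\lfloor(M-1)/2\rfloor,\qquad n=\min\{m,\lceil(1-2\delta)(C-1)\rceil\}.$$
*Consider networks of depth $L$ and widths at most $M$, with integer parameters of magnitude at most $2^{b+1}$. A deterministic algorithm that outputs $\tilde y$ with $|\tilde y-\hat y(0)|<\delta$ on every such network satisfies*
$$(2P-1)S\ge nmb.$$
*A randomized algorithm that succeeds with probability $2/3$ on every such network satisfies $PS=\Omega(nm)$.*

**Corollary 2 (Two Layers Versus Three).** *Fix $\delta<1/2$. Let $d\le M$ and $2^b\ge\max\{C,M\}$, and let the parameters and features be integers of magnitude at most $2^{b+1}$. Allow $S=c_0Mb$ bits, where $c_0$ is a sufficiently large constant. The optimal worst-case number of passes for a deterministic algorithm is $1$ at depth two and $\Theta(\min\{C,M\})$ at depth three.*

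## VI. Applications to LightTune

### A. Online Fine-Tuning

Theorem 2 holds for every $\theta$, so it holds conditionally on any training history.

**Corollary 3 (Persistent Errors).** *Let the online features be i.i.d., let Assumption 1 hold, and let $\theta^{(t)}$ be independent of $x^{(t)}$. For every update rule, every label set and every $N$,*
$$\frac1N\sum_{t=1}^N\Pr(e^{(t)}\ge\delta)\ge1-6\kappa\sqrt{R\delta}.$$

If the ground truth is first rounded to the uniform grid, the same bound holds with $\delta+\Delta/2$ on the right.

Corollary 1 of [1] asserts, under assumptions on the training trajectory, that this average vanishes for every fixed $\delta>0$. We do not examine those assumptions. Corollary 3 shows that no training method can reach that conclusion on these targets when $\delta<1/(36\kappa^2R)$, even without noise or distribution shift. This is a limit on fine tolerances, and it is vacuous at the value $\delta=0.3$ used in the experiments of [1].

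### B. A Numerical Example

Take two layers of width $32$, as in [1], and $f(x)=\|x\|_2^2$ on the unit disc. Then $\kappa=2$ and $R=32$. On the uniform grid, (1) with $g=\Delta$ gives
$$\Pr(e<\delta)\le68\delta+64\Delta.$$
Here $f(x)$ is uniform on $[0,1]$. As $C\to\infty$, the network is therefore no more accurate than a uniform scalar quantizer with $34$ levels.

For $C\ge132$, integration gives $\mathbb E[e]\ge(1-64\Delta)^2/136$. For $C\le131$, (3) gives $\mathbb E[e]\ge1/524$. Hence the mean error exceeds $1.9\times10^{-3}$ on every uniform grid. The same two layers with a linear readout achieve maximum error below $2\times10^{-5}$ (Appendix B).

### C. Complexity Analysis

The deployed model of [1] has sizes $[13,32,32]$, so $Q=1440$. LabelSweep spends $416$ multiplications in the first layer, because the initial $\alpha$ and $\beta$ have disjoint supports. It spends $2048$ on the products in step 4, and $64$ per candidate.

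| Method | Passes | Multiplications, $C=10$ | Multiplications, any $C$ |
|---|---|---|---|
| Enumeration [1] | $C$ | 14,400 | $1440\,C$ |
| LabelSweep | 1 | at most 3,104 | at most 6,688 |

LabelSweep also needs at most $32$ divisions and one short sort. Its predictions are identical to those of [1], so the fine-tuning trajectory is unchanged.

## VII. Conclusion

On quadratic targets with two directions of like curvature, scalar-label FF regression has accuracy exponent exactly $2L-3$. The lower bound extends to all $C^2$ targets with such curvature. With linear memory, exact deterministic inference takes one pass at depth two and $\Theta(\min\{C,M\})$ passes at depth three.

Our constructions show that suitable weights exist, but not that training finds them. The optimal pass count for $L\ge4$ and $C\gg M$ remains open.

## Appendix A. Analysis of LabelSweep

*Proof of Lemma 1.* Freeze the gates of the first $L-1$ layers at their common values. The pre-activations of layer $L$ become affine in the label. Since $u\mapsto(u)_+^2$ is convex, $G_\theta(x,\cdot)$ agrees with a convex function at the three labels. If $y$ were the smallest maximizer, we would have $G_\theta(x,y')<G_\theta(x,y)$ and $G_\theta(x,y'')\le G_\theta(x,y)$. This contradicts convexity. ∎

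*Proof of Theorem 1.* **Correctness.** By induction, after step 2 has treated layer $l$, we have $h_l=\alpha+c\beta$ for $\mathrm{lo}\le c\le\mathrm{hi}$. Each gate of layer $L-1$ therefore switches at most once in this range. On each block, $A+cB$ is the true pre-activation of the current neuron, so the scores equal the goodness. The blocks of all passes partition the labels. By Lemma 1, $\hat y(x)$ is an endpoint of its block, and step 5 selects it.

**Passes.** Each pass covers one maximal run of labels on which the gates of layers $1,\dots,L-2$ are constant. Within a run for the first $l-1$ layers, each gate of layer $l$ switches at most once. The run thus splits into at most $M_l+1$ runs. This gives the product bound, and there are also at most $C$ runs.

**Cost.** The matrix-vector products and the products $w_j\alpha_j$, $w_j\beta_j$ take at most $2Q$ multiplications. If $\beta_j\neq0$, a gate and its switching index are found from $-\alpha_j/\beta_j$ and the sign of $\beta_j$. Otherwise the gate is constant. There are at most $\min\{C,2M_{L-1}+2\}$ candidates, each costing two multiplications per row. Maintaining $A$ and $B$ takes $O(M_{L-1})$ additions per row. Only a constant number of vectors of length $O(\max_lM_l)$ are stored. ∎

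## Appendix B. Accuracy Analysis

### A. Preliminary Lemmas

Lemmas 2–4 are invariant under the reflection $y\mapsto-y$, so we take $q$ strongly convex.

*Proof of Lemma 2.* Use polar coordinates about the minimizer of $q-a$. Along any ray, $q-a-\lambda\rho^2/2$ is convex in the radius $\rho$ and has nonnegative right derivative at zero. It is therefore nondecreasing. The radii with $|q-a|\le\eta$, if any, form an interval $[\rho_1,\rho_2]$ with
$$\lambda(\rho_2^2-\rho_1^2)/2\le2\eta.$$
Integrating $(\rho_2^2-\rho_1^2)/2$ over the angle gives the claim. ∎

*Proof of Lemma 3.* The case $m=0$ is trivial. Otherwise, choose one witness point for each sign vector that occurs. Small perturbations of the $p_j$ preserve their signs at these finitely many points. We may thus assume that each $p_j(x,y)$ is a nonzero multiple of $y-a_j(x)$, where the $a_j$ are distinct affine functions and $\min(q-a_j)\ne0$.

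The zero set of $q-a_j$ is then empty or the boundary of a compact convex set with interior, which is a Jordan curve. Two such curves can meet only where $a_i=a_j$. That set is empty or a line, and on a line the strictly convex function $q-a_i$ has at most two zeros.

Insert the curves one at a time. The first makes two regions. For $k\ge2$, the earlier curves cut the $k$-th into at most $2(k-1)$ arcs, and each arc adds at most one region. There are therefore at most $m^2-m+2\le m^2+1$ regions. The sign vector is constant on each. ∎

*Proof of Lemma 4.* For a gate pattern $\sigma$ of layers $1,\dots,l-1$, let $p_{\sigma,j}(x,y)$ be the pre-activation of neuron $j$ of layer $l$, computed with the earlier gates frozen at $\sigma$. It is affine on all of $\mathbb R^3$.

1) **Patterns on the graph.** Let $\Sigma_0$ contain only the empty pattern. Form $\Sigma_l$ by extending each $\sigma\in\Sigma_{l-1}$ by all vectors
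$$\big(\mathbb 1\{p_{\sigma,j}(x,q(x))>0\}\big)_{j\le M_l}$$
that occur at points where no nonconstant $p_{\sigma,j}$ vanishes. Constant functions contribute fixed entries, so Lemma 3 gives $|\Sigma_l|\le(M_l^2+1)|\Sigma_{l-1}|$.

A nonconstant affine function vanishes at $(x,q(x))$ only on a null set of $x$. Indeed, this set is a line if the function does not involve $y$, and otherwise Lemma 2 applies with $\eta=0$. Hence, for almost every $x$ and every $l$, the true pattern of the first $l$ layers at $(x,q(x))$ belongs to $\Sigma_l$.

2) **The family.** Consider each $l\le L-1$, $\sigma\in\Sigma_{l-1}$ and $j\le M_l$ for which $p_{\sigma,j}$ involves $y$. Put into $\mathcal A$ the affine function $a$ defined by $p_{\sigma,j}(x,a(x))=0$. Then
$$|\mathcal A|\le\sum_{l=1}^{L-1}M_l|\Sigma_{l-1}|\le R.$$

3) **Constancy.** Fix $x$ outside the null set, with $|q(x)-a(x)|>\eta$ for all $a\in\mathcal A$. Let $J=[q(x)-\eta,q(x)+\eta]$. Suppose that the gates of the first $l-1$ layers are constant on $J$, where $l\le L-1$. Their pattern $\sigma$ is the one at $y=q(x)$, so $\sigma\in\Sigma_{l-1}$. The true pre-activations of layer $l$ on $J$ are then the functions $p_{\sigma,j}(x,\cdot)$. Each is constant or has its only zero outside $J$. Thus the gates of layer $l$ are also constant on $J$, and induction on $l$ completes the proof. ∎

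### B. Accuracy Floor

*Proof of Theorem 2.*

1) **Slicing.** Fix the component of $x$ orthogonal to $E$ and absorb it into the first-layer biases. In orthonormal coordinates on $E$, this leaves a network with two features and the same $M_1,\dots,M_L$. The slice of $\mathcal B$ is a closed disc $D$. If $\varsigma=1$, define
$$q(x)=\sup_{z\in D}\Big[f(z)+\nabla f(z)^\top(x-z)+\frac\lambda2\|x-z\|_2^2\Big].$$
Then $q=f$ on $D$. Also, $q-\lambda\|\cdot\|_2^2/2$ is a finite-valued supremum of affine functions, so $q$ is $\lambda$-strongly convex on $\mathbb R^2$. If $\varsigma=-1$, extend $-f$ in this way and negate the result.

2) **Covering the accurate points.** Let $x\in D$ lie outside the null set of Lemma 4, and suppose that $e<\delta$. If $\hat y(x)$ is one of the $C_g$ exceptional labels, then $q(x)$ is within $\delta$ of one of $C_g$ constants.

Otherwise, $\hat y(x)$ and a label on each side of it all lie within $\delta+g$ of $q(x)$. By Lemma 1, the gates of the first $L-1$ layers are not constant over these three labels. By Lemma 4, $|q(x)-a(x)|\le\delta+g$ for some $a\in\mathcal A$. Lemma 2 now gives
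$$\operatorname{area}\{x\in D:e<\delta\}\le\frac{4\pi}\lambda\,[R(\delta+g)+C_g\delta].$$

3) **Integrating over slices.** The volume of the $(d-2)$-ball of radius $r$, divided by that of the $d$-ball, is $d/(2\pi r^2)$. Fubini's theorem gives (1). Applying Lemma 2 directly to all $C$ labels gives $\Pr(e<\delta)\le\kappa C\delta$ in the same way.

4) **Arbitrary label sets.** At most $1/g$ gaps between consecutive labels exceed $g$, so $C_g\le2+2/g$. Take $g=\sqrt{\delta/R}$. If $R\delta\le1$, the bracket in (1) is at most
$$(R+2)\delta+3\sqrt{R\delta}\le6\sqrt{R\delta}.$$
If $R\delta>1$, the bound $6\kappa\sqrt{R\delta}$ is trivial because $\kappa\ge d$. To see this, take the second difference of $f$ along a diameter parallel to $E$. Its magnitude is at least $\lambda r^2$ and at most $2$. This proves (2).

5) **Mean error.** Substituting each bound of (2) into $\mathbb E[e]=\int_0^\infty\Pr(e\ge\delta)\,d\delta$ gives (3). ∎

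### C. Matching Construction

*Proof of Theorem 3.* Let $\phi(s)=s(1-s)$. Diagonalize the Hessian of $f$ and rescale the coordinates. This gives an affine map $x\mapsto s^{(0)}$ from $\mathcal B$ into $[0,1]^d$ such that
$$f(x)=a(x)+\mu\,\psi(s^{(0)}),\qquad\psi(s)=\sum_i\nu_i\phi(s_i),$$
where $a$ is affine, $\mu\ge1$ and $\sum_i|\nu_i|\le1$. Set
$$n=\Big\lfloor\min\Big\{\frac{M-2}{d+4},\ \Big(\frac{C-1}2\Big)^{1/(2L-3)}\Big\}\Big\rfloor .$$
If $n<3\mu$, then $M$ or $C$ is bounded by a constant, and $e\le1$ proves the first claim. Assume $n\ge3\mu$.

1) **The first $L-2$ layers.** Let $I$ interpolate $\phi$ linearly between the points $j/n$. Let $Z$ interpolate the values $Z(j/n)=j\bmod2$. On $[0,1]$, both are linear combinations of $(s-j/n)_+$ for $0\le j<n$. On each interval of the interpolation,
$$\phi(s)-I(s)=\Big(s-\frac jn\Big)\Big(\frac{j+1}n-s\Big)=n^{-2}\phi(Z(s)).$$
Put $\tilde\psi(s)=\sum_i\nu_iI(s_i)$, and apply $Z$ coordinatewise. Then $\psi=\tilde\psi+n^{-2}\psi\circ Z$. In particular, $|\psi|,|\tilde\psi|\le1/4$ and $|\psi-\tilde\psi|\le1/(4n^2)$.

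Define $D_0=y-a(x)$ and
$$s^{(l)}=Z(s^{(l-1)}),\qquad D_l=D_{l-1}-\mu n^{-2(l-1)}\tilde\psi(s^{(l-1)}).$$
These are linear in the $dn+2$ neurons $(s_i^{(l-1)}-j/n)_+$ and $(\pm D_{l-1})_+$, which form layer $l$. By induction,
$$y-f(x)=D_l-\mu n^{-2l}\psi(s^{(l)}).\tag{4}$$
Write $k=L-2$, $s=s^{(k)}$ and $u=n^{2k}D_k/\mu$. Then $s$ does not depend on $y$, and
$$y-f(x)=\mu n^{-2k}\,(u-\psi(s)).\tag{5}$$

2) **The last two layers.** For each integer $c$ with $|c|\le n$, let $J_c$ be the closed interval with center $c/n$ and length $1/(2n)$. Layer $L-1$ consists of the neurons $(s_i-j/n)_+$ and
$$\Big(u-\frac cn-\frac1{4n}\Big)_+,\qquad\Big(\frac cn-\frac1{4n}-u\Big)_+ .$$
Its width is $(d+4)n+2\le M$. Both $\tilde\psi=\tilde\psi(s)$ and $\operatorname{dist}(u,J_c)$ are linear in its outputs. Neuron $c$ of layer $L$ is
$$\big(\gamma_c-12n\operatorname{dist}(u,J_c)\big)_+,\qquad\gamma_c=2+\frac{2c}n\tilde\psi-\frac{c^2}{n^2}=2+\tilde\psi^2-\Big(\tilde\psi-\frac cn\Big)^2.$$
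Since $0<\gamma_c<3$, this neuron is active only if $|u-c/n|<1/(2n)$. At most one last-layer neuron is therefore active at any label.

3) **A good label exists.** By (5), as $y$ ranges over $[0,1]$, $u$ ranges over an interval that contains $\psi=\psi(s)$. Its length is $n^{2k}/\mu\ge3/n$. It thus contains an interval of length $3/(2n)$ with endpoint $\psi$. That interval contains some $J_{c^*}$, with $|c^*/n-\psi|\le5/(4n)$ and hence $|c^*|\le n$.

The labels are spaced $\Delta n^{2k}/\mu\le1/(2n)$ apart in $u$. One of them lies in $J_{c^*}$ and has goodness $\gamma_{c^*}^2>0$.

4) **The winner is accurate.** The label $\hat y$ must activate a neuron $c$ with $\gamma_c\ge\gamma_{c^*}$. Hence $|\tilde\psi-c/n|\le|\tilde\psi-c^*/n|$, and at this label
$$|u-\psi|\le\frac1{2n}+\frac5{4n}+\frac2{4n^2}\le\frac2n.$$
By (5), $e\le2\mu n^{-(2L-3)}$. This proves the first claim.

5) **Linear readout.** Set $y=0$ and use $L$ layers of the type in step 1, now with $n=\lfloor(M-2)/d\rfloor$. We may assume $n\ge1$, since otherwise $M$ is bounded. By (4), the readout $-D_L$ differs from $f$ by $\mu n^{-2L}\psi(s^{(L)})=O(M^{-2L})$. ∎

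Corollary 1 combines Theorem 3 with (3).

In the example of Section VI-B, step 5 has $n=15$, $\mu=8$ and $\psi\in[-1/4,0]$. After a constant shift of the readout, the error is at most $15^{-4}<2\times10^{-5}$.

*Proof of Remark 2.* For $f=x_1^2$, we have $\mu=4$ and $\psi(s)=-\phi(s_1)$. Take $n=\Theta(M)$ and build the first $L-2$ layers as in step 1. Let $\ell_0,\dots,\ell_n$ be the tangents to $\psi$ at the points $s_1=j/n$. They satisfy
$$\psi-\frac1{4n^2}\le\max_j\ell_j\le\psi.$$
Use the last two layers to compute the single neuron $\big(1-\sum_j(\ell_j(s_1)-u)_+\big)_+$. It attains its maximum value $1$ exactly when $u\ge\max_j\ell_j$, which holds at $y=1$. By (5), the smallest such label is within $n^{-(2L-2)}+\Delta$ of $f$.

For the minimizing predictor, use $L-1$ layers from step 1, followed by the two neurons $(\pm D_{L-1})_+$. Then $\|h_L\|_2^2=D_{L-1}^2$. By (4), this equals $(y-F(x))^2$ for a function $F$ with $|F-f|=O(M^{-(2L-2)})$. The minimizing label is within $2|F-f|+\Delta/2$ of $f$. ∎

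## Appendix C. Latency Analysis

*Proof of Theorem 4.* Alice and Bob hold $n\times m$ matrices $U$ and $V$, respectively, with entries in $\{0,\dots,2^b-1\}$. They must decide whether $U\le V$ entrywise.

1) **The network.** Put $t=(C-1)(1-y)$, which is an integer at every label. Layer 1 has the $n+3\le M$ neurons
$$(t-i)_+\quad(-1\le i\le n),\qquad z=(t-C+2)_+.$$
On the grid, $z=\mathbb 1\{y=0\}$. For $0\le i<n$,
$$\chi_i:=(t-i+1)_+-2(t-i)_++(t-i-1)_+=\mathbb 1\{t=i\}.$$
Layer 2 has the $n+m+1\le M$ neurons $z$, $\chi_i$ and $a_j=\sum_iU_{ij}\chi_i$. Layer 3 has the neuron $z$ and the $m$ neurons
$$\Big(2a_j-2\sum_iV_{ij}\chi_i\Big)_+ .$$
Any further layers copy their input. All parameters are integers of magnitude at most $2^{b+1}$. Alice knows layers 1 and 2, and Bob knows the rest.

2) **The prediction.** The goodness is $1$ at $y=0$. At the label with $t=i<n$ it is $4\sum_j(U_{ij}-V_{ij})_+^2$, and at all other labels it is zero. Every label with $t<n$ exceeds $2\delta$, because $n-1<(1-2\delta)(C-1)$.

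Thus $\hat y=0$ if $U\le V$, and $\hat y>2\delta$ otherwise. Comparing $\tilde y$ with $\delta$ decides which case holds. The players can simulate $P$ passes with $2P-1$ messages of $S$ bits each, after which Bob knows the answer.

3) **Deterministic bound.** Suppose that the inputs $(U,U)$ and $(V,V)$ produce the same transcript. Then $(U,V)$ and $(V,U)$ produce it too, and Bob accepts both. Hence $U\le V$ and $V\le U$, so $U=V$. There are therefore at least $2^{nmb}$ transcripts, which gives $(2P-1)S\ge nmb$.

4) **Randomized bound.** For binary matrices, $U\le V$ says that the ones of $U$ are disjoint from the zeros of $V$. Deciding disjointness of two subsets of a $k$-element set, with success probability $2/3$, requires $\Omega(k)$ bits of communication [14]. Take $k=nm$. ∎

*Proof of Corollary 2.* At depth at most three, every number stored by LabelSweep is a rational with an $O(b)$-bit numerator and denominator. Theorem 1 therefore gives both upper bounds within $c_0Mb$ bits. At depth three and $M\ge5$, Theorem 4 gives
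$$P\ge\frac{nm}{2c_0M}=\Omega(\min\{C,M\}).$$
For $M<5$, the trivial bound $P\ge1$ suffices. ∎
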